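\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Complexity Dichotomy for Mixed-Autonomy Routing with Altruistic Agents and Smooth Convex Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With convex travel times, traffic equilibrium is a convex program when all agents are selfish, and also when all agents are altruistic. For a mixed population, it is known to remain a convex program when all links have Bureau of Public Roads (BPR) travel times with one common exponent. In this paper, we show that every other case is hard. Fix any family of smooth convex congestion functions, and let each link have its own free-flow time, scale, and capacity. Unless the family consists of multiples of a single power, there is a constant $\varepsilon>0$ for which computing an $\varepsilon$-equilibrium is PPAD-hard. This holds with one origin-destination pair and any rational fraction of altruistic agents strictly between zero and one. For BPR travel times with rational exponents in $[n,m]$, where $1\le n<m\le 2n+1$, we also locate the onset of hardness up to an absolute constant factor: it occurs at $\varepsilon$ of order $\min\{m-n,(m-n)^2\}/n$. For example, with exponents between $4$ and $5$, an equilibrium accurate to $1\%$ can be computed in polynomial time, whereas reaching some smaller constant error is PPAD-hard.
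\end{abstract}

\section{Introduction}

Autonomous vehicles can be programmed to choose routes for the benefit of all travelers. For many years, however, they will share the road with drivers who care only about their own travel time. The interaction is delicate, and altruistic routing by part of the population can even increase congestion \cite{BrownMarden}. A planner who wants to evaluate such a fleet therefore has to compute the traffic pattern that it produces.

For a homogeneous population this is routine. Under convex travel times, both the selfish equilibrium and the social optimum solve convex programs \cite{Beckmann}. Mixtures of the two behaviors go back to \cite{Harker,VanVuren}. Recently, Yi and Wei \cite{YiWei} studied the mixture as a model of mixed autonomy. They formulate it as a variational inequality (VI), and prove that the aggregated link flow is unique when all links have Bureau of Public Roads (BPR) travel times with the \emph{same} exponent. They compute equilibria by a relaxation scheme, without a convergence guarantee. With a common exponent, the problem has an equivalent convex program \cite{VanVuren,Bennett}. That assumption fails as soon as two road types are calibrated with different exponents, or a congestion function is not a pure power.

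The closest work on complexity concerns general multiclass traffic. Meunier and Pradeau \cite{MeunierPradeau} give algorithms for class-specific affine costs, and Klimm and Warode \cite{KlimmWarode} prove that computing an exact equilibrium for such costs is PPAD-hard, even with two classes. That result allows the costs of the two classes to be chosen separately. The mixed-autonomy game has no such freedom. One travel time function determines both costs on a link, both classes have the same paths, and every affine instance is a convex program. To our knowledge, no hardness result was known for finding an equilibrium of this game.

This leads to the following question: \textit{for which travel time functions, and to what accuracy, can the equilibrium of selfish and altruistic agents be computed efficiently?} We call a flow an $\varepsilon$-equilibrium if each agent's path cost is within a factor $1+\varepsilon$ of the best available. We obtain three results.
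\begin{itemize}
\item We classify all families of smooth convex congestion functions, with free-flow time, scale, and capacity chosen link by link. Either the family has a common BPR exponent, or computing an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon>0$. Hardness holds with one origin-destination (O/D) pair and every rational autonomous fraction in $(0,1)$.
\item For rational BPR exponents in $[n,m]$, with $1\le n<m$, we give a polynomial-time algorithm with error $(m-n)/(2(n+1))$. When $m-n\le1$, we reduce the error to $(m-n)^2/(20(n+1))$.
\item For $m\le 2n+1$, we show that improving these errors by a sufficiently large absolute constant factor is PPAD-hard.
\end{itemize}

Our reduction starts from the Pure-Circuit problem \cite{PureCircuit} and passes through a variant of the threshold games of \cite{PapaPeng}. As in \cite{KlimmWarode}, one class travels along rows and the other along columns. The new ingredient is an amplifier that exchanges human flow for autonomous flow on a link while keeping the total nearly fixed. Our quadratic error bound uses a link-by-link test of monotonicity, of the kind applied to coordinated fleets in \cite{Toso}.

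Section~\ref{sec:prelim} collects the results that we import, and Section~\ref{sec:model} defines the problem. Section~\ref{sec:dichotomy} establishes the dichotomy. Section~\ref{sec:gap} quantifies it for BPR travel times. Section~\ref{sec:discussion} treats centralized routing and relaxation, and Section~\ref{sec:conclusion} lists open questions. The longer proofs appear in the appendices.

\section{Preliminaries: Monotone VIs and PPAD}\label{sec:prelim}

A mapping $F$ is \emph{monotone} if $(F(z)-F(z'))\cdot(z-z')\ge0$ for all $z,z'$. The ellipsoid method solves monotone VIs in the following sense.

\begin{proposition}[\cite{Luthi,NOR}]\label{prop:ellipsoid}
Let $\mathcal K\subset[0,1]^N$ be a nonempty polytope given by rational linear constraints. Let $F$ be monotone on $\mathcal K$, bounded in norm by $\Lambda$, and computable to any precision in polynomial time. Then a point $z\in\mathcal K$ with $F(z')\cdot(z-z')\le\gamma$ for all $z'\in\mathcal K$ can be found in time polynomial in the input size, $\log\Lambda$, and $\log(1/\gamma)$.
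\end{proposition}

PPAD is the class of search problems for which finding a Nash equilibrium of a bimatrix game is complete. PPAD-hard problems are not expected to have polynomial-time algorithms.

In the \emph{Pure-Circuit} problem, nodes take values in $\{0,1,\bot\}$, and each node is the output of exactly one gate. A NOT gate has one input and a NOR gate has two. Either must output $1$ if all its inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and if the input lies in $\{0,1\}$, both outputs must equal it.

\begin{proposition}[{\cite[Corollary 2.3]{PureCircuit}}]\label{prop:pure}
Finding values that satisfy all gates is PPAD-hard, even when the graph with an arc from each input of a gate to each output of that gate has in-degrees and out-degrees at most two.
\end{proposition}

\begin{definition}[Threshold Problem]
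The input is a directed graph with in-degrees and out-degrees at most two, and a threshold $\theta_v\in\{\frac14,\frac12,\frac34\}$ for each vertex $v$. The task is to find $z\ge\mathbf 0$ such that, with $s_v=\sum_{w\to v}z_w-\theta_v$,
\begin{equation}\label{eq:threshold}
s_v\ge\tfrac14\ \Rightarrow\ z_v=0,\qquad s_v\le-\tfrac14\ \Rightarrow\ z_v\ge1 .
\end{equation}
\end{definition}

\begin{corollary}\label{cor:threshold}
The threshold problem is PPAD-hard.
\end{corollary}
\begin{proof}
Read $z_v=0$ as $0$, $z_v\ge1$ as $1$, and other values as $\bot$. A vertex with threshold $\frac12$ is then a NOT or NOR gate. For a PURIFY gate with input $w$, feed $w$ into two new vertices with thresholds $\frac14$ and $\frac34$, and follow each by a NOT gate. Pure inputs are copied. The first output is pure if $z_w\ge\frac12$, and the second is pure if $z_w\le\frac12$. The degree bounds are preserved.
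\end{proof}

\section{Model}\label{sec:model}

We use the model of \cite{YiWei}. A directed network with link set $\mathcal L$ has one O/D pair and unit demand. A rational fraction $\alpha\in(0,1)$ of the demand is autonomous, and the rest is human. Both types may use every simple O/D path. Path flows $(x^H,x^A)$ induce link flows $f^H_a,f^A_a$, with aggregate $f_a=f^H_a+f^A_a$.

Travel times are built from a fixed nonempty family $\mathcal F$ of congestion functions.

\begin{assumption}\label{ass:family}
Every $g\in\mathcal F$ is convex, nondecreasing, and continuously differentiable on $[0,\infty)$, twice continuously differentiable on $(0,\infty)$, and not identically zero, with $g(0)=0$.
\end{assumption}

In a \emph{network over $\mathcal F$}, link $a$ has travel time
\[
t_a(f_a)=b_a+k_a\,g_a(f_a/M_a),\qquad g_a\in\mathcal F,
\]
with rational free-flow time $b_a\ge0$, scale $k_a>0$, and capacity $M_a>0$. A \emph{BPR network} has $g_a(u)=u^{n_a}$ with rational $n_a\ge1$.

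Human agents minimize their own travel time. Autonomous agents minimize the social cost $\sum_af_at_a(f_a)$, so they respond to its derivative \cite[Theorem 1]{YiWei}. Write $\hat g(u)=g(u)+ug'(u)$. Under Assumption~\ref{ass:family}, both $g$ and $\hat g$ are nondecreasing and unbounded. The link costs are
\[
c^H_a=t_a(f_a),\qquad c^A_a=b_a+k_a\,\hat g_a(f_a/M_a),
\]
and their sums along a path $p$ are $C^H_p$ and $C^A_p$.

\begin{definition}[$\varepsilon$-Equilibrium]
A feasible path flow pattern is an $\varepsilon$-equilibrium if, for each type $i\in\{H,A\}$ and all paths $p,q$,
\[
x^i_p>0\quad\Rightarrow\quad C^i_p\le(1+\varepsilon)\,C^i_q .
\]
\end{definition}

The case $\varepsilon=0$ is the equilibrium of \cite{YiWei}. An algorithm must output the used paths and their flows. The \emph{regret} of a path, for a given type, is its cost minus the least path cost.

We will use the following consequence of the definition. Suppose that each type $i$ has a constant $\lambda_i>0$ such that other link costs $\tilde c$ satisfy
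\begin{equation}\label{eq:compare}
\lambda_i c^i_a\le\tilde c^i_a\le(1+\varepsilon_0)\lambda_i c^i_a\quad\text{for all }a.
\end{equation}
Then a $\zeta$-equilibrium for $\tilde c$ is an $\varepsilon$-equilibrium for $c$, with $1+\varepsilon=(1+\varepsilon_0)(1+\zeta)$.

\section{Equilibrium Computation: A Dichotomy}\label{sec:dichotomy}

In this section, we show that the common exponent assumed in \cite{YiWei} separates the convex case from the hard cases. The first part of the theorem is essentially known \cite{VanVuren,Bennett}. The second part is our main result.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal F$ satisfy Assumption~\ref{ass:family}.
\begin{enumerate}
\item If all members of $\mathcal F$ are multiples of one power $u^n$, then the equilibria are the minimizers of a convex function. For $\mathcal F=\{u^n\}$ with $n$ rational, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.
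\item Otherwise, there is $\varepsilon>0$, depending only on $\mathcal F$, such that for every rational $\alpha\in(0,1)$ it is PPAD-hard to compute an $\varepsilon$-equilibrium of a network over $\mathcal F$.
\end{enumerate}
\end{theorem}

For example, each of the families $\{u^4,u^5\}$, $\{u+u^2\}$, and $\{e^u-1\}$ is hard, although the problems with $\alpha=0$ and $\alpha=1$ are convex programs.

All our algorithms rest on the next lemma, which is proved in Appendix~\ref{app:monotone}. We write ``poly'' for a polynomial in the input size.

\begin{lemma}\label{lem:monotone}
Fix $m\ge1$. Suppose that on each link the costs $(\tilde c^H_a,\tilde c^A_a)$ form a monotone mapping of $(f^H_a,f^A_a)\in[0,1-\alpha]\times[0,\alpha]$, computable to any precision in polynomial time. Suppose that their values and Lipschitz constants are at most $2^{\mathrm{poly}}$, and that both costs are at least $2^{-\mathrm{poly}}f_a^m$. Then a $\zeta$-equilibrium for $\tilde c$ can be computed in time polynomial in the input size and $\log(1/\zeta)$.
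\end{lemma}

\subsection{Local Exponents}

For $g\in\mathcal F$ and $u>0$ with $g'(u)>0$, define the \emph{local exponent}
\[
\nu_g(u)=1+ug''(u)/g'(u).
\]
Since $\hat g'=(1+\nu_g)g'$, an autonomous agent perceives a small change in flow $1+\nu_g$ times as strongly as a human agent.

Suppose that all local exponents in $\mathcal F$ equal $n$. For each $g$, the derivative is a positive multiple of $u^{n-1}$ on the interval $(u_0,\infty)$ where it is positive. Continuity of $g'$ forces $u_0=0$, so we are in case 1 of Theorem~\ref{thm:dichotomy}.

In case 2, there are therefore $g,h\in\mathcal F$, possibly equal, and points $u_1,u_2$ with $\nu_g(u_1)<\nu_h(u_2)$. By continuity, we may take the points rational. We replace $g(u)$ by $g(u_1u)/g(u_1)$ and $h(u)$ by $h(u_2u)/h(u_2)$, so that $g(1)=h(1)=1$. Define
\begin{gather*}
r=1+\nu_g(1),\qquad \rho=(1+\nu_h(1))/r>1,\\
\omega=\hat g(1),\qquad \chi=\max\{1,\omega/r\}.
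\end{gather*}
Convexity gives $g'(1)\ge1$, so $\omega\ge2$.

For use in Section~\ref{sec:gap}, we track the constants in the \emph{power case}: $g(u)=u^n$ and $h(u)=u^m$, with rational $1\le n<m\le2n+1$. There $r=\omega=n+1$, $\chi=1$, and $\rho=(m+1)/(n+1)\le2$. We write $\delta=m-n$ and $\eta=\min\{1,\delta\}$.

\subsection{The Lane System}

We first encode a threshold problem in a system of \emph{lanes}. A lane is a set of links, and is either a \emph{row}, meant for human agents, or a \emph{column}, meant for autonomous agents. Each link $\ell$ is either a \emph{joint} or a \emph{sensor}, and has a nominal load $o_\ell$. The construction has positive parameters $U,Q,B,W,\tau$, with $U,Q$ integers and $B\ge U+1$ rational. For each vertex $v$ we create the following.
\begin{enumerate}
\item A \emph{state row} $p_0$, whose flow is called $z_v$, and a \emph{slack column}. They share a joint of nominal load $1$, the \emph{limiter}.
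\item A \emph{chain} of lanes $p_1,\dots,p_{2Q}$, where $p_i$ is a column for odd $i$ and a row for even $i$. Lanes $p_{i-1}$ and $p_i$ share a joint $\ell_i$. Its nominal load is $B$ for $i=1$ and $2B$ otherwise.
\item For each arc $w\to v$, a \emph{probe column}. It shares a joint of nominal load $U+1$ with the state row of $w$.
\item A sensor $\sigma_v$, which lies on $p_1,\dots,p_{2Q}$ and on the probes of the arcs entering $v$. If there are $j$ such arcs, its nominal load is $2QB+j(U+1)-\theta_v$.
\end{enumerate}
Every joint lies on exactly one row and one column. Every lane has at most four links, at least one of which is a joint.

Given lane flows $y\ge\mathbf 0$, the \emph{load} of a link is the total flow of its lanes. Let $u_\ell$ be the load divided by $o_\ell$. The human and autonomous \emph{excess costs} of a joint are
\[
e_\ell=W\big(g(u_\ell)-1\big),\qquad \hat e_\ell=W\big(\hat g(u_\ell)-\omega\big)/r,
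\]
and those of a sensor are
\[
e_\ell=h(u_\ell)-1,\qquad \hat e_\ell=\big(\hat h(u_\ell)-\hat h(1)\big)/r .
\]
All four have the sign of $u_\ell-1$. The excess $E_p$ of a lane is the sum of $e_\ell$ over its links if it is a row, and the sum of $\hat e_\ell$ if it is a column. We call $y$ a \emph{$\tau$-solution} if
\begin{align}
E_p&\le\tau\quad\text{whenever }y_p>0,\label{eq:upper}\\
E_p&\ge-\tau\quad\text{for every lane }p.\label{eq:lower}
\end{align}

The design works as follows. For large $W$, the joints stay close to their nominal loads. The rows of the chain then carry about $B+z_v$, and its columns carry about $B-z_v$. Thus $z_v$ controls the \emph{composition} of the flow on $\sigma_v$, while the \emph{load} of $\sigma_v$ is about $o_{\sigma_v}-s_v$. Near nominal load, $\hat e\approx e$ on joints but $\hat e\approx\rho e$ on sensors. Each row-column pair of the chain passes this discrepancy back to the state row. With enough pairs, the sum outweighs the effect of the probes that read $z_v$, so influence runs essentially in one direction along each arc.

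\begin{lemma}\label{lem:bounded}
There is an integer $U\ge1$, depending only on $g$, with the following property. If $\tau\le1$, $W\ge W_0:=\max\{10,\hat h(1)/\omega\}$, and \eqref{eq:upper} holds, then $u_\ell\le U$ on every joint. Hence $z_v\le U$ and $y_p\le2BU$. In the power case, $u_\ell^n\le5$, and we take $U=5$.
\end{lemma}
\begin{proof}
Every link excess is at least $-\chi W$. A joint with positive load lies on a used lane with at most three other links. By \eqref{eq:upper}, one of its two excesses is at most $4\chi W$. This bounds $u_\ell$, because $g$ and $\hat g$ tend to infinity. In the power case, both excesses equal $W(u_\ell^n-1)$.
\end{proof}

\begin{lemma}\label{lem:lanes}
With this $U$, there are $Q$, $B$, $W\ge W_0$, and $\tau\in(0,1]$, depending only on $g$ and $h$, such that the state flows of every $\tau$-solution satisfy \eqref{eq:threshold}. In the power case, $W$ is an absolute constant and $\tau\ge c_0(\rho-1)\eta$ for an absolute constant $c_0>0$.
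\end{lemma}

The proof is in Appendix~\ref{app:lanes}.

\subsection{From Lanes to a Network}

In the actual game, agents may leave their lanes at any shared link, and both types have access to all paths. The next lemma, proved in Appendix~\ref{app:network}, shows that travel times alone can keep each type in its lanes.

\begin{lemma}\label{lem:network}
Take the parameters of Lemma~\ref{lem:lanes}, and let $\varepsilon=\tau/(1065\chi W)$. Given a threshold problem and a rational $\alpha\in(0,1)$, one can construct in polynomial time a network over $\mathcal F$ such that every $\varepsilon$-equilibrium yields, in polynomial time, a $\tau$-solution of the lane system.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
In case 1, the convex function
\begin{equation}\label{eq:potential}
\Phi=\sum_{a\in\mathcal L}\Big[\int_0^{f_a}\!\big(t_a(u)-b_a\big)\,du+b_af^H_a+\frac{b_af^A_a}{n+1}\Big]
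\end{equation}
has gradient $(c^H,c^A/(n+1))$. Its optimality conditions are therefore the equilibrium conditions. For $\mathcal F=\{u^n\}$ with $n$ rational, Lemma~\ref{lem:monotone} applies to this gradient. Case 2 follows from Corollary~\ref{cor:threshold} and Lemmas~\ref{lem:lanes} and~\ref{lem:network}.
\end{proof}

\section{Impact of the Exponent Gap on Accuracy}\label{sec:gap}

Theorem~\ref{thm:dichotomy} shows that any gap between BPR exponents causes hardness. We now determine how much accuracy is lost. Throughout this section, $1\le n<m$ are fixed rationals, $\delta=m-n$, and $\rho=(m+1)/(n+1)$.

\subsection{Attainable Accuracy}

\begin{theorem}\label{thm:algorithm}
On BPR networks with all exponents in $[n,m]$, an $\varepsilon$-equilibrium can be computed in polynomial time for $\varepsilon=\delta/(2(n+1))$. If $\delta\le1$, the same holds for
\[
\varepsilon=\frac{\delta^2}{20(n+1)} .
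\]
\end{theorem}
\begin{proof}
For the first bound, we rescale the congestion terms so that the game has a convex potential. For the second, we make each type slightly more sensitive to its own flow. This does not create a potential, but a change of second order in $\delta$ makes the cost mapping monotone. Appendix~\ref{app:algorithm} gives both calculations.
\end{proof}

The guaranteed error is $2.5\%$ for exponents in $[1,2]$, $1\%$ for exponents in $[4,5]$, and $0.25\%$ for exponents in $[4,4.5]$.

\subsection{Unattainable Accuracy}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m\le2n+1$, and let $\alpha\in(0,1)$ be rational. On BPR networks with all exponents in $\{n,m\}$, it is PPAD-hard to compute an $\varepsilon$-equilibrium for
\[
\varepsilon=c\,\frac{\min\{\delta,\delta^2\}}{n+1}.
\]
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:threshold} and Lemmas~\ref{lem:lanes} and~\ref{lem:network} in the power case. There $\chi=1$, $W$ is an absolute constant, and $(\rho-1)\eta=\min\{\delta,\delta^2\}/(n+1)$.
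\end{proof}

For $m\le2n+1$, the two theorems match up to an absolute constant factor. The error at which hardness begins is quadratic in the exponent gap when the gap is below one, and linear when it is above one. The constant $c$ given by our proof is very small, and we have not tried to optimize it.

\section{Discussion on Centralized Routing and Relaxation}\label{sec:discussion}

One might hope to avoid the difficulty by giving the fleet to a central controller who plays simultaneously with the human agents. Under convex travel times, that game has the same equilibria as the decentralized one \cite[Theorem 5]{YiWei}. Computing its equilibrium path flows is therefore PPAD-hard for every family in case 2 of Theorem~\ref{thm:dichotomy}, even though the controller's best response is a convex program.

The relaxation scheme of \cite{YiWei} alternates between the human and autonomous subproblems. With a common exponent, it is block coordinate descent on \eqref{eq:potential}. For every other family satisfying Assumption~\ref{ass:family}, the subproblems are still convex. However, unless all of PPAD can be solved in polynomial time, no initialization or damping rule makes the scheme reach the accuracy of Theorem~\ref{thm:dichotomy} in polynomial time on all networks. This is a worst-case statement, and it does not rule out fast convergence on particular road networks.

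\section{Conclusion}\label{sec:conclusion}

We classified smooth convex congestion functions by the complexity of the equilibrium between selfish and altruistic agents. A common BPR exponent gives a convex program, and every other family makes constant accuracy PPAD-hard. For rational BPR exponents in $[n,m]$ with $1\le n<m\le2n+1$, we determined the order of the error at which hardness begins. The sharp constant and the order for larger $m$ remain open. Our hard networks contain directed cycles, so it is also natural to ask which network topologies restore tractability.

\begin{thebibliography}{99}
\bibitem{BrownMarden} P.~N. Brown and J.~R. Marden, ``Can taxes improve congestion on all networks?'' \emph{IEEE Trans. Control Netw. Syst.}, 2020.
\bibitem{Beckmann} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale Univ. Press, 1956.
\bibitem{Harker} P.~T. Harker, ``Multiple equilibrium behaviors on networks,'' \emph{Transp. Sci.}, vol.~22, no.~1, pp.~39--46, 1988.
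\bibitem{VanVuren} T.~Van Vuren, D.~Van Vliet, and M.~J. Smith, ``Combined equilibrium in a network with partial route guidance,'' in \emph{Traffic Control Methods}, 1990.
\bibitem{YiWei} L.~Yi and E.~Wei, ``Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents,'' arXiv:2605.23782, 2026.
\bibitem{Bennett} L.~D. Bennett, ``The existence of equivalent mathematical programs for certain mixed equilibrium traffic assignment problems,'' \emph{Eur. J. Oper. Res.}, vol.~71, 1993.
\bibitem{MeunierPradeau} F.~Meunier and T.~Pradeau, ``Computing solutions of the multiclass network equilibrium problem with affine cost functions,'' arXiv:1412.6496, 2014.
\bibitem{KlimmWarode} M.~Klimm and P.~Warode, ``Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians,'' in \emph{Proc. SODA}, 2020, arXiv:1811.08354.
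\bibitem{PureCircuit} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' in \emph{Proc. FOCS}, 2022, arXiv:2209.15149.
\bibitem{PapaPeng} C.~Papadimitriou and B.~Peng, ``Public goods games in directed networks,'' in \emph{Proc. ACM EC}, 2021.
\bibitem{Toso} T.~Toso, F.~Parise, P.~Frasca, and A.~Y. Kibangou, ``On the impact of coordinated fleets size on traffic efficiency,'' arXiv:2408.15742, 2024.
\bibitem{Luthi} H.-J. L\"uthi, ``On the solution of variational inequalities by the ellipsoid method,'' \emph{Math. Oper. Res.}, vol.~10, no.~3, 1985.
\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, no.~1, 2010.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}

Let $\mathcal K$ be the polytope of pairs of O/D flows with values $1-\alpha$ and $\alpha$, where $0\le f^H_a\le1-\alpha$ and $0\le f^A_a\le\alpha$. Cycles are allowed. Proposition~\ref{prop:ellipsoid} with tolerance $\gamma'<1$ gives a point $z\in\mathcal K$. Test it against $z+\sqrt{\gamma'}(z'-z)$ and use Lipschitz continuity. This gives
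\[
\tilde c(z)\cdot(z-z')\le\gamma:=2^{\mathrm{poly}}\sqrt{\gamma'}\qquad\forall z'\in\mathcal K .
\]
Decompose the flow of each type into at most $|\mathcal L|$ simple paths and cycles, and let $z'$ route each type on a cheapest path. The left-hand side becomes a sum of nonnegative terms: flow times regret for each path, and flow times cost for each cycle. Hence every path with flow at least $\sqrt\gamma$ has regret at most $\sqrt\gamma$. By the lower bound on costs, every cycle has flow at most $2^{\mathrm{poly}}\gamma^{1/(m+1)}$.

Let $\beta=\min\{\alpha,1-\alpha\}/|\mathcal L|$, and take $\sqrt\gamma\le\beta$. Each type has a path with flow at least $\beta$. Move onto it the flow of all paths of that type that carry less than $\sqrt\gamma$, and delete all cycles. By Lipschitz continuity, every used path now has regret at most $2^{\mathrm{poly}}\gamma^{1/(m+1)}$.

Each type also has a used path of cost at least $2^{-\mathrm{poly}}\beta^m$. Its least path cost is at least this amount minus the regret bound. A value of $\log(1/\gamma')$ that is polynomial in the input size and $\log(1/\zeta)$ therefore makes every regret at most $\zeta$ times the least path cost. \qed

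\section{Proof of Lemma~\ref{lem:lanes}}\label{app:lanes}

We first fix the parameters. We then show that the chains and probes copy the state flows accurately, once for general functions and once with uniform constants in the power case. Finally, we compute the excess of a state row. For any link, let $d_\ell=o_\ell(u_\ell-1)$ be its load minus its nominal load.

\medskip\noindent\underline{Step 1: Parameters.}
Set
\[
Q=\Big\lceil\frac{200\rho U}{\rho-1}\Big\rceil,\qquad \kappa=\frac{h'(1)}{2QB},\qquad \tau=\frac{\kappa}{QW}.
\]
We choose $B\ge U+1$ so that $\kappa\le1$ and every sensor $\sigma$ with $|d_\sigma|\le2U$ satisfies
\begin{equation}\label{eq:sensor}
(\hat e_\sigma-e_\sigma)\,d_\sigma\ge\tfrac12(\rho-1)\kappa\, d_\sigma^2,\qquad|\hat e_\sigma|\le2\rho\kappa|d_\sigma| .
\end{equation}
As $B\to\infty$, we have $e_\sigma/(\kappa d_\sigma)\to1$ and $\hat e_\sigma/(\kappa d_\sigma)\to\rho$, uniformly for $0<|d_\sigma|\le2U$. So every large $B$ works.

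In the power case, we take $B=6\max\{1,\delta\}=6\delta/\eta$. Then $1000\rho\le(\rho-1)Q\le2001$, and
\begin{equation}\label{eq:kappa}
\kappa=\frac{m\,\eta}{12(n+1)(\rho-1)Q}\in\Big[\frac{\eta}{50000},\frac{\eta}{12000}\Big].
\end{equation}
The nominal load $o_\sigma$ is within $1\%$ of $2QB$. For $0<|d_\sigma|\le10$, we thus have $m|u_\sigma-1|\le10^{-3}$, and the mean value theorem gives $e_\sigma/(\kappa d_\sigma)\in[\frac12,2]$. Since $\hat e_\sigma=\rho e_\sigma$, \eqref{eq:sensor} holds. Once $W$ is fixed as an absolute constant, \eqref{eq:kappa} gives $\tau\ge c_0(\rho-1)\eta$.

\medskip\noindent\underline{Step 2: Blocks.}
Fix a $\tau$-solution and a vertex $v$, and write $\sigma=\sigma_v$. The \emph{block} of $v$ consists of the lanes through $\sigma$ and the set $\mathcal J$ of joints on those lanes. Give these lanes the following \emph{reference flows}: $B-z_v$ for chain columns, $B+z_v$ for chain rows, and $U+1-z_w$ for the probe of $w\to v$. By Lemma~\ref{lem:bounded}, all are at least $1$. Together with the actual state flows, they put every joint of $\mathcal J$ at its nominal load, and they give $\sigma$ the load $o_\sigma-s_v$.

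Let $\xi_p$ be the actual flow of a block lane minus its reference flow, and set $\xi_{p_0}=0$. Then $d_{\ell_i}=\xi_{p_{i-1}}+\xi_{p_i}$, and the joint of a probe $p$ has $d_\ell=\xi_p$. With $V=\sum_{\ell\in\mathcal J}|d_\ell|$, we obtain
\begin{equation}\label{eq:block}
|\xi_p|\le V,\qquad|d_\sigma+s_v|=\Big|\sum_p\xi_p\Big|\le V .
\end{equation}
The second bound follows by pairing $p_{2j-1}$ with $p_{2j}$. If $V<1$, every block lane is used, so $|E_p|\le\tau$.

We claim that for large $W$ the following hold for every instance, $\tau$-solution, and vertex:
\begin{itemize}
\item[(a)] $V\le1/8$;
\item[(b)] $\sum_{\ell\in\mathcal J}|\hat e_\ell-e_\ell|\le\kappa/10$;
\item[(c)] on any joint, $|\hat e_\ell|\le\tau$ implies $|e_\ell|\le2\tau$.
\end{itemize}

\medskip\noindent\underline{Step 3: The claim for general functions.}
We show that $V\to0$ uniformly as $W\to\infty$. Otherwise, there is a sequence of examples with $W\to\infty$ and $V$ bounded away from zero. Blocks have finitely many shapes, and all flows are bounded by Lemma~\ref{lem:bounded}. We may therefore assume that the shape is fixed and that the flows through $\mathcal J$ converge.

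The sensor excesses are bounded independently of $W$. Divide \eqref{eq:upper} and \eqref{eq:lower} by $W$ and pass to the limit. On every block lane, the rescaled excesses of the \emph{joints} then have a nonnegative sum, and the sum is zero if the limiting flow is positive. Each term has the sign of $d_\ell$.

Suppose that in the limit $d_{\ell_i}\ne0$ for some $i$, and take the first such $i$. Then $\xi_{p_i}=d_{\ell_i}$.
\begin{itemize}
\item If $\xi_{p_i}$ and $d_{\ell_i}$ are both positive, then $p_i$ is used. So it has a second joint, with $d_{\ell_{i+1}}<0$, and $\xi_{p_{i+1}}=d_{\ell_{i+1}}-\xi_{p_i}<0$.
\item If both are negative, nonnegativity of the sum forces a second joint, with $d_{\ell_{i+1}}>0$. Then $\xi_{p_{i+1}}>0$.
\end{itemize}
This alternation can never end, but $p_{2Q}$ has only one joint, a contradiction. The same argument applies to a probe, which is a chain of length one. Thus $V=0$ in the limit, contrary to the choice of the sequence. This proves $V\to0$, and hence (a).

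Since $\hat g'(1)=rg'(1)>0$, the ratio $\hat e_\ell/e_\ell$ on a joint tends to $1$ as $u_\ell\to1$. The bound $|\hat e_\ell|\le\tau$ forces $u_\ell\to1$ as $W\to\infty$, which gives (c).

For (b), recall that $|E_p|\le\tau$ on all block lanes, and that $u_\ell\to1$ on $\mathcal J$. The single joint of $p_{2Q}$, and that of each probe, therefore has both excesses bounded independently of $W$. Moving backward along the chain gives the same conclusion for every joint of $\mathcal J$. The excesses are bounded and their ratios tend to $1$, so their differences tend to $0$.

\medskip\noindent\underline{Step 4: The claim in the power case.}
Here $\hat e_\ell=e_\ell$ on joints, so (b) and (c) are immediate. We prove (a) with an absolute constant $W$. All constants in $O(\cdot)$ in this step are absolute.

The load of $\sigma$ is at most the total load of the probe joints and the joints $\ell_2,\ell_4,\dots,\ell_{2Q}$. By Lemma~\ref{lem:bounded}, this is at most $5^{1/n}(o_\sigma+1)$. Since $m\le3n$ and $m/o_\sigma=O(\eta)$, we get $u_\sigma^m=O(1)$. The mean value theorem and \eqref{eq:block} now give
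\begin{equation}\label{eq:esigma}
|e_\sigma|=O(1),\qquad|e_\sigma|=O\big(\eta(1+V)\big).
\end{equation}

Every block lane satisfies $E_p\xi_p\le\tau|\xi_p|$, by \eqref{eq:upper} if $\xi_p>0$ and by \eqref{eq:lower} if $\xi_p<0$. Summing over the block gives
\[
\sum_{\ell\in\mathcal J}e_\ell d_\ell+e_\sigma\Big(\sum_p\xi_p+(\rho-1)\!\!\sum_{p\text{ column}}\!\!\xi_p\Big)\le4Q\tau V .
\]
Since $(\rho-1)(Q+2)=O(1)$, it follows from \eqref{eq:block} that
\begin{equation}\label{eq:energy}
\sum_{\ell\in\mathcal J}e_\ell d_\ell\le ZV,\qquad Z=C(|e_\sigma|+Q\tau),
\end{equation}
for an absolute constant $C$. By \eqref{eq:esigma}, $0<Z=O(1)$. Thus $\lambda=4Z/W$ is at most $1$ when $W$ is a large absolute constant.

For $u\ge0$, we have $|u^n-1|\ge\frac12\min\{n|u-1|,1\}$. This is Bernoulli's inequality for $u\ge1$, and follows from $u^n\le e^{-n(1-u)}$ for $u<1$. Therefore
\[
e_\ell d_\ell\ge\tfrac12W\lambda\big(|d_\ell|-\lambda o_\ell/n\big).
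\]
Indeed, either the right-hand side is nonpositive, or $n|u_\ell-1|>\lambda$ and $|e_\ell|\ge W\lambda/2$. Sum this over $\mathcal J$, use $W\lambda/2=2Z$, and compare with \eqref{eq:energy}. We obtain
\[
V\le\frac{2\lambda}{n}\sum_{\ell\in\mathcal J}o_\ell=O\Big(\frac{Z}{\eta W}\Big)=O\Big(\frac{1+V}{W}\Big).
\]
Here we used $\sum_{\mathcal J}o_\ell=O(QB)=O(n/\eta)$, which follows from \eqref{eq:kappa}, and then \eqref{eq:esigma} and $Q\tau\le\eta$. Hence (a) holds for a large absolute constant $W$.

\medskip\noindent\underline{Step 5: The state row.}
The alternating sum of the excesses along the chain is
\[
\sum_{i=1}^{2Q}(-1)^iE_{p_i}=-e_{\ell_1}+\sum_{i=1}^{2Q}(e_{\ell_i}-\hat e_{\ell_i})-Q(\hat e_\sigma-e_\sigma).
\]
By (a) and (b),
\[
\big|e_{\ell_1}+Q(\hat e_\sigma-e_\sigma)\big|\le2Q\tau+\kappa/10 .
\]
The probe of an arc $v\to w$ belongs to the block of $w$. Its joint $\ell$ likewise satisfies $|e_\ell+\hat e_{\sigma_w}|\le\tau+\kappa/10$.

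Write the excess of the state row of $v$ as $e_{\lim}+F_v$, where $e_{\lim}$ is the excess of its limiter. Since $W\ge10$, the preceding bounds give
\begin{equation}\label{eq:force}
\Big|F_v+Q(\hat e_\sigma-e_\sigma)+\sum_{v\to w}\hat e_{\sigma_w}\Big|\le\kappa .
\end{equation}
By \eqref{eq:block}, (a), and Lemma~\ref{lem:bounded}, every sensor has $|d|\le2U$. So \eqref{eq:sensor} bounds the sum over $w$ by $8\rho U\kappa$ in absolute value.

Now let $|s_v|\ge\frac14$. Then $d_\sigma$ has the sign of $-s_v$, and $|d_\sigma|\ge\frac18$. By \eqref{eq:sensor}, the term $-Q(\hat e_\sigma-e_\sigma)$ has the sign of $s_v$ and magnitude at least $Q(\rho-1)\kappa/16\ge12\rho U\kappa$. By \eqref{eq:force}, $F_v$ has the sign of $s_v$, and $|F_v|\ge\kappa>3\tau$.

The limiter is the only link of the slack column. By \eqref{eq:upper}, \eqref{eq:lower}, and (c), we always have $e_{\lim}\ge-2\tau$, and we have $e_{\lim}\le2\tau$ if the slack column is used.
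\begin{itemize}
\item If $s_v\ge\frac14$, the state row has excess greater than $\tau$. By \eqref{eq:upper}, $z_v=0$.
\item If $s_v\le-\frac14$, then \eqref{eq:lower} for the state row gives $e_{\lim}>2\tau$. So the slack column is unused and the limiter has load above $1$. Hence $z_v>1$.
\end{itemize}
This proves \eqref{eq:threshold}. \qed

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

We first build a network that has real coefficients and some constant travel times, and we analyze its $3\varepsilon$-equilibria. The last step converts it into a network over $\mathcal F$. Let $N$ be the number of lanes, and set
\[
D=5W,\qquad \mu=\frac{\alpha(1-\alpha)}{2BUN}.
\]
Note that $3\varepsilon=\tau/(71\chi D)$.

\medskip\noindent\underline{Step 1: Construction.}
Besides the origin $S$ and destination $T$, there are nodes $S_H,S_A,T_H,T_A$, joined as follows.
\begin{center}
\begin{tabular}{l|l|l}
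\hline
Name & Links & Travel time\\ \hline
human gates & $S\to S_H$, $T_H\to T$ & $32D\,g\big(\frac{f}{1-\alpha}\big)$\\
autonomous gates & $S\to S_A$, $T_A\to T$ & $16(1+\omega)D$\\
human bypass & $S_H\to T_H$ & $7D$\\
autonomous bypass & $S_A\to T_A$ & $7\omega D$\\
cross links & $S_H\to T_A$, $S_A\to T_H$ & $D$\\ \hline
\end{tabular}
\end{center}
Each joint and each sensor becomes a link with its own two end nodes. Its travel time is $Wg(f/(\mu o_\ell))$ for a joint and $h(f/(\mu o_\ell))$ for a sensor.

We assign \emph{ranks} to these links. A chain joint $\ell_i$ has rank $1$ for even $i$ and rank $2$ for odd $i$. The probe joints on a state row get distinct ranks from $\{3,4\}$. Limiters have rank $5$ and sensors have rank $6$. Thus the links of any lane have distinct ranks. The nodes $S_H,T_A$ have rank $0$, and $S_A,T_H$ have rank $7$.

The lanes are completed to paths by constant-time links, called \emph{wires}, each running from the head of one link to the tail of the next.
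\begin{itemize}
\item A row runs from $S_H$ to $T_H$ through its links in increasing order of rank. A row wire that ascends $j$ ranks has travel time $jD$.
\item A column runs from $S_A$ to $T_A$ through its links in decreasing order of rank. A column wire that descends $j$ ranks has travel time $j\omega D$.
\end{itemize}
The rows through a sensor share the wire from it to $T_H$, and the columns through it share the wire from $S_A$ to it. All other wires belong to a single lane.

Finally, we reduce the first wire of each row by the total travel time of the row's joints and sensor at nominal load, which is at most $4W$. We reduce the last wire of each column by the corresponding total autonomous cost, which is at most $4\omega W$. Every wire still has travel time at least $W$.

\medskip\noindent\underline{Step 2: Each type uses its own gates.}
Consider a $3\varepsilon$-equilibrium. Since $\omega\ge2$, the path $S,S_A,T_A,T$ costs at most $55\omega D$ for either type. Hence every used path has regret less than $\omega D$.

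At flow $1-\alpha$, a human gate has human cost $32D$ and autonomous cost $32\omega D$. The cost of an autonomous gate lies midway between these, at distance $16(\omega-1)D\ge8\omega D$ from each. An agent can change its entry gate and keep its exit gate by taking a bypass or cross link, which costs at most $7\omega D$.

Suppose that the human entry gate carries more than $1-\alpha$. Then some autonomous agent uses it, and would save at least $\omega D$ by this change, which is impossible. So the gate carries at most $1-\alpha$. A human agent at the other entry gate would then save at least $\omega D$, which is also impossible. Thus all human agents, and no autonomous agents, use the human entry gate. The same argument applies to the exit gates.

The path through the human bypass now has travel time $71D$, so used human paths have regret at most $\tau$. Used autonomous paths have regret at most $3\varepsilon\cdot55\omega D\le\omega\tau/\chi=\tau\min\{\omega,r\}$.

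\medskip\noindent\underline{Step 3: Agents stay in their lanes.}
Consider a path from $S_H$ to $T_H$ other than the bypass. Its only reduced wire is its first. If it uses a column wire, then its row wires ascend at least eight ranks in total. Its travel time is then at least $8D-4W=7D+W$, so no human agent uses it. If it uses only row wires, then it is a row, because exactly one row wire leaves each joint and each sensor.

Similarly, a path from $S_A$ to $T_A$ that uses a row wire descends at least eight ranks on column wires, and its only reduced wire is its last. It costs at least $\omega(7D+W)$, so no autonomous agent uses it. A path that uses only column wires is a column, because exactly one column wire enters each joint and each sensor.

Hence human agents use only rows and their bypass, and autonomous agents use only columns and their bypass. Let $y_p$ be the flow on lane $p$ divided by $\mu$. By the choice of the reductions, a row has human cost $7D+E_p$, and a column has autonomous cost $7\omega D+rE_p$. Comparing used lanes with the bypasses gives \eqref{eq:upper}.

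By Lemma~\ref{lem:bounded}, the total flow on lanes is at most $2BUN\mu=\alpha(1-\alpha)$. This is less than the demand of either type, so both bypasses are used. Comparing them with the lanes gives \eqref{eq:lower}. Thus $y$ is a $\tau$-solution.

\medskip\noindent\underline{Step 4: A network over $\mathcal F$.}
Expressed in the original members of $\mathcal F$, all capacities are rational. The free-flow times and scales come from a finite set that depends only on $g$ and $h$, and every constant travel time is positive. Add a fixed small positive multiple of $g(f)$ to each constant link. Then round all free-flow times and scales up to fixed nearby rationals, leaving zeros unchanged.

Since flows are at most $1$, these choices can be made so that both costs on every link change by a factor in $[1,1+\varepsilon]$. The choices do not depend on the input, so the construction takes polynomial time. By \eqref{eq:compare}, an $\varepsilon$-equilibrium of the resulting network is a $3\varepsilon$-equilibrium of the network analyzed above. \qed

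\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Write $t_a=b_a+K_af_a^{n_a}$, where $K_a=k_aM_a^{-n_a}$. For each bound, we give monotone costs $\tilde c$ that satisfy \eqref{eq:compare} with some $\varepsilon_0<\varepsilon$. The other hypotheses of Lemma~\ref{lem:monotone} are immediate from the formulas, since $1\le n_a\le m$. The lemma, with a small fixed $\zeta$, then completes the proof.

\medskip\noindent\underline{The linear bound.}
Let $w_a=\sqrt{(n_a+1)/(n+1)}\in[1,\sqrt\rho]$, and set
\[
\tilde c^H_a=b_a+w_aK_af_a^{n_a},\qquad\tilde c^A_a=\frac{b_a}{n+1}+w_aK_af_a^{n_a}.
\]
This is the gradient of a convex function, so it is monotone. Moreover,
\[
c^H_a\le\tilde c^H_a\le\sqrt\rho\,c^H_a,\qquad c^A_a/\sqrt\rho\le(n+1)\tilde c^A_a\le c^A_a .
\]
Thus \eqref{eq:compare} holds with $\varepsilon_0=\sqrt\rho-1<(\rho-1)/2=\delta/(2(n+1))$.

\medskip\noindent\underline{The quadratic bound.}
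Let $\delta\le1$, and set
\[
\phi=\frac{n+m+2}{2},\quad\beta=\frac{\delta}{2\phi},\quad\rho_a=\frac{n_a+1}{\phi},\quad\varepsilon_0=\frac{m\beta^2}{5}.
\]
Then $|\rho_a-1|\le\beta\le\frac15$ and $m\beta\le\frac12$, so $\varepsilon_0\le\beta/10$. Since $\phi^2\ge(n+1)(m+1)$, we also have $\varepsilon_0<\delta^2/(20(n+1))$. Define
\begin{align*}
\tilde c^H_a&=b_a+K_a\big(f_a^{n_a}+\varepsilon_0f_a^{n_a-1}f^H_a\big),\\
\tilde c^A_a&=b_a/\phi+\rho_aK_a\big(f_a^{n_a}+\varepsilon_0f_a^{n_a-1}f^A_a\big).
\end{align*}
These costs satisfy \eqref{eq:compare} with $\lambda_H=1$ and $\lambda_A=1/\phi$.

For $f_a>0$, their Jacobian with respect to $(f^H_a,f^A_a)$ is
\[
K_af_a^{n_a-1}\begin{bmatrix}P_H+\varepsilon_0&P_H\\ \rho_aP_A&\rho_a(P_A+\varepsilon_0)\end{bmatrix},
\]
where $P_i=n_a+\varepsilon_0(n_a-1)f^i_a/f_a$. The diagonal is positive, so the symmetric part is positive semidefinite if and only if
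\[
4\rho_a\varepsilon_0(P_H+P_A+\varepsilon_0)\ge(P_H-\rho_aP_A)^2 .
\]
The left-hand side is at least $8(1-\beta)\varepsilon_0n_a\ge1.28\,n_am\beta^2$. For the right-hand side,
\[
|P_H-\rho_aP_A|\le n_a\big(\beta+(1+\beta)\varepsilon_0\big)\le1.12\,n_a\beta .
\]
Since $1.12^2<1.28$ and $n_a\le m$, the inequality holds. The costs are continuous at $f_a=0$, so they are monotone on the whole nonnegative quadrant. \qed

\end{document}
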